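# Towards Elementary Inference: Limit Laws for Regression with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for crustal velocities rely on the limit law of a least-squares estimator computed from a dependent time series with gaps. Voirol et al. (2026) derive this law for strongly mixing errors and for long-memory linear errors, using a matrix concentration inequality and a different external limit theorem in each regime. We obtain both results from one exact identity for a characteristic function, followed by dominated convergence. The argument quotes no central limit theorem, and it needs no blocking, truncation of the errors, martingale approximation or Taylor expansion. It works under weaker conditions on the design and corrects the normalizations in the original statements.

*Keywords:* Central Limit Theorem, Characteristic Function, Strong Mixing, Long Memory, Amplitude Modulation

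## 1 Introduction

Permanent satellite positioning stations measure ground motion daily over several decades. The velocity of a station is estimated as a regression coefficient, and its uncertainty is shaped by two features of the record: the noise stays correlated over long periods, and observations are lost in runs. The Wavelet Moment Regression (WAMORE) of Voirol et al. (2026) accounts for both at a cost that permits continental-scale analyses. Its inference rests on the limit law of least squares, given in their Theorem 2 for short memory and their Theorem 3 for long memory.

Although the estimator is elementary, checking these theorems requires several substantial results on dependent sequences. This work removes that requirement.

**Contributions:**

1. We give *one short argument for both memory regimes*. Beyond basic measure theory and weak convergence, it uses only the classical covariance inequality for mixing variables and backward martingale convergence.
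2. We handle the gaps by *conditioning and a variance bound*, which removes an eigenvalue growth condition.
3. We allow *weakly convergent regressors* under long memory, which covers seasonal terms.
4. We *correct the normalizations* of the limits, with examples showing that each correction is necessary.

**Organization:** Section 2 presents the model and earlier proofs, Section 3 describes the argument, and Section 4 concludes. The assumptions, theorems and complete proofs are in the appendices.

## 2 Current Approaches

Consider the model

$$Y_j=X_j^{\top}\beta+\varepsilon_j,\qquad j=1,\dots,n,$$

where the deterministic vectors $X_j\in\mathbb R^p$ may depend on $n$, and the errors are centered and strictly stationary. Let $Z_j=1$ if $Y_j$ is observed and $Z_j=0$ otherwise, as in the amplitude modulation of Parzen (1963). The estimator is

$$\hat\beta=\tilde\Pi_n^{-1}\sum_{j=1}^n Z_jX_jY_j,\qquad \tilde\Pi_n=\sum_{j=1}^nZ_jX_jX_j^{\top},$$

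with $\hat\beta=0$ when $\tilde\Pi_n$ is singular.

### 2.1 Existing Proofs

Voirol et al. (2026) control $\tilde\Pi_n$ through Doeblin's condition, the matrix Bernstein inequality of Banna et al. (2016) and Weyl's inequality. For normality under short memory they refer to a proof of Hannan (1973a). Under long memory they combine convergence of partial sums to fractional Brownian motion with a theorem of Pipiras and Taqqu (2000). We retain their decomposition $Z_j=\mu+(Z_j-\mu)$, where $\mu=\mathbb EZ_j$, in the second regime.

For complete data, Hannan (1973b) treats regression under a projective condition (see also Caron and Dede, 2017), and Yajima (1991) treats long memory. The closest result to our Lemma 1 is the theorem of Peligrad and Utev (1997) on weighted sums of mixing variables. Quoting it would shorten the original argument, but would leave the main difficulty inside the citation. Direct proofs of such results use blocks and martingale approximation (e.g., Peligrad and Utev, 2006) or Lindeberg's method (Rio, 1997; Dedecker, 1998; Neumann, 2013). The latter is closest to our approach. From it we borrow the idea of expanding over the past, and the coefficients $\theta_k$ below are of the kind used by Dedecker (1998) and Dedecker and Rio (2000). However, it requires auxiliary Gaussian variables and separate estimates for first-order, second-order and remainder terms.

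Two other ingredients are classical. Substituting a random integral equation into itself is standard for random differential equations (Khas'minskii, 1966; Papanicolaou and Varadhan, 1973). Rewriting a sum of a linear process in terms of its innovations appears in Ibragimov and Linnik (1971) and, for general weights, in Abadir et al. (2014). Lemma 1 is thus a result of a known type. Our contribution is its short proof and the reduction of both regimes to it.

## 3 Interpolation Approach

### 3.1 An Exact Identity

Let $S_n$ be a finite sum of centered, square-integrable variables. Interpolate its partial sums linearly to obtain a path $S(t)$ with slope $x(t)$, and put

$$U(t)=e^{\mathrm iS(t)},\qquad \phi(t)=\mathbb E\,U(t),\qquad v(t)=\operatorname{var}S(t).$$

Differentiating $e^{v(t)/2}\phi(t)$ will give

$$e^{\operatorname{var}(S_n)/2}\,\mathbb E\,e^{\mathrm iS_n}-1=\iint_{s<t}e^{v(t)/2}\,\mathbb E\big[x(s)x(t)\{\phi(t)-U(s)\}\big]\,ds\,dt. \tag{1}$$

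There is no remainder. When the summands are small, $U(s)$ is nearly determined by the remote past, so mixing makes the contribution of each fixed lag vanish. A covariance bound then allows us to sum over the lags.

### 3.2 Inference

Under short memory, we condition on the gaps and apply (1) to the errors. A gap only replaces a weight by zero, so small weights remain small (Theorem 1). Under long memory, the fluctuations of $Z$ are negligible, and we apply (1) to the innovations (Theorem 2). In both cases, all that remains is to compute the limit of a variance.

## 4 Conclusion

Both limit laws behind WAMORE follow from identity (1) and second-moment calculations. Consistency of the wavelet variance and of the noise parameters then takes a few more lines (Corollary 1). Like the original theorems, these results concern stationary errors. We do not address the model selection or computational results of Voirol et al. (2026).

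## Appendices

Appendix A.1 fixes notation, A.2 proves the limit lemma, and A.3 treats the gaps. Appendices A.4 and A.5 prove the two theorems, and A.6 deduces consistency. The remarks compare our statements with the original ones and are not used in the proofs.

### A.1 Notation

**Processes.** For a strictly stationary sequence $(\xi_j)_{j\in\mathbb Z}$, let $\mathcal F_j=\sigma(\xi_l:l\le j)$ and

$$\alpha_k=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_0,\ B\in\sigma(\xi_l:l\ge k)\}.$$

The sequence is $\alpha$-mixing if $\alpha_k\to0$. We write $r(k)=\mathbb E[\varepsilon_0\varepsilon_k]$ and use $|\cdot|$ for the Euclidean norm. The letter $c$ denotes finite constants that do not depend on $n$.

**Design matrices.** Matrix square roots are symmetric. Put

$$\Pi_n=\sum_{j=1}^nX_jX_j^{\top},\qquad D_n=\operatorname{diag}(\Pi_n),\qquad C_n=D_n^{-1/2}\Pi_nD_n^{-1/2},\qquad Q_j=\Pi_n^{-1/2}X_j,$$

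with $Q_j=0$ for $j\notin\{1,\dots,n\}$. Thus $\sum_jQ_jQ_j^{\top}=I$.

### A.2 Auxiliary Results

By Cauchy–Schwarz, every $w\in\ell^2(\mathbb Z)$ satisfies

$$\sum_j|w_jw_{j+k}|\le\|w\|_2^2. \tag{2}$$

Consequently, for a square-integrable stationary sequence with summable covariances,

$$\operatorname{var}\Big(\sum_jw_j\xi_j\Big)\le\|w\|_2^2\sum_{k\in\mathbb Z}|\operatorname{cov}(\xi_0,\xi_k)|. \tag{3}$$

We also use the covariance inequality of Ibragimov and Davydov (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If $2<\delta\le\infty$, $k\ge1$, and $V$ is real and $\mathcal F_0$-measurable with $V,\xi_0\in L^\delta$, then

$$|\operatorname{cov}(V,\xi_k)|\le8\,\alpha_k^{1-2/\delta}\,\|V\|_{L^\delta}\|\xi_0\|_{L^\delta}. \tag{4}$$

**Lemma 1 (Weighted Sums).** *Let $(\xi_j)$ be centered, square integrable, strictly stationary and $\alpha$-mixing, with*

$$\sum_{k\ge0}\theta_k<\infty,\qquad\theta_k=\mathbb E\,|\xi_0\,\mathbb E(\xi_k\mid\mathcal F_0)|.$$

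*Let $w=w^{(n)}\in\ell^2(\mathbb Z)$ be real deterministic weights with $\sup_n\|w\|_2<\infty$ and $\|w\|_\infty\to0$. Then $S_n=\sum_jw_j\xi_j$ satisfies*

$$\mathbb E\,e^{\mathrm iS_n}-e^{-\operatorname{var}(S_n)/2}\to0.$$

*Proof.* The covariances are summable because $|\mathbb E\xi_0\xi_k|\le\theta_k$. By (3), deleting a tail of $w$ of norm at most $1/n$ changes $S_n$ by $o(1)$ in $L^2$. We may therefore assume that each $w^{(n)}$ has finite support.

Put $x(t)=w_j\xi_j$ for $t\in(j-1,j]$ and $S(t)=\int_{-\infty}^tx(s)\,ds$. Define $U,\phi,v$ as in Section 3.1. By (3), $v(t)\le c$ for all $t$. Along every path,

$$U(t)=1+\mathrm i\int_{-\infty}^tx(s)U(s)\,ds,\qquad S(t)^2=2\int_{-\infty}^tx(s)S(s)\,ds.$$

Fubini's theorem applies since $|U|=1$ and $\xi_0\in L^2$. Thus $\phi$ and $v$ are absolutely continuous and, using $\mathbb Ex(t)=0$, for almost every $t$,

$$\phi'(t)=\mathrm i\,\mathbb E[x(t)U(t)]=-\int_{-\infty}^t\mathbb E[x(s)x(t)U(s)]\,ds,\qquad v'(t)=2\int_{-\infty}^t\mathbb E[x(s)x(t)]\,ds.$$

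Integrating $(e^{v/2}\phi)'=e^{v/2}(\phi'+v'\phi/2)$ over $\mathbb R$ gives (1).

By (2), the right side of (1) has modulus at most $c\sum_{k\ge0}R_n(k)$, where

$$R_n(k)=\sup\Big\{\big|\mathbb E[\xi_j\xi_{j+k}\{\phi(t)-U(s)\}]\big|:\ j\in\mathbb Z,\ \lceil s\rceil=j,\ \lceil t\rceil=j+k\Big\}.$$

The factor $\phi(t)-U(s)$ is $\mathcal F_j$-measurable and bounded by $2$, so conditioning on $\mathcal F_j$ gives $R_n(k)\le2\theta_k$. By dominated convergence, it suffices to prove that $R_n(k)\to0$ for each fixed $k$.

Fix $m\ge1$. Both $U(s)$ and $U(t)$ lie within

$$\Delta_j=\min\Big\{2,\ \|w\|_\infty\sum_{l=j-m+1}^{j+k}|\xi_l|\Big\}$$

of the $\mathcal F_{j-m}$-measurable variable $U(j-m)$. Replace $U(s)$ by $U(j-m)$, and $\phi(t)$ by $\mathbb E\,U(j-m)$. By stationarity,

$$R_n(k)\le\mathbb E\big[|\xi_0\xi_k|(\Delta_0+\mathbb E\Delta_0)\big]+\mathbb E\big|\mathbb E(\xi_0\xi_k\mid\mathcal F_{-m})-\mathbb E\xi_0\xi_k\big|.$$

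The first term vanishes as $n\to\infty$, by dominated convergence. The second does not depend on $n$. It vanishes as $m\to\infty$ by backward martingale convergence, because $\bigcap_m\mathcal F_{-m}$ is trivial: by mixing, any event in it is independent of $\sigma(\xi_l:l\ge-L)$ for every $L$, and hence of itself. ∎

### A.3 Design Under Missingness

**Assumption 1 (Missingness).** *The sequence $(Z_j)_{j\in\mathbb Z}$ is a stationary Markov chain on $\{0,1\}$, independent of the errors. At each step it keeps its value with probability $\rho\in[0,1)$ and is otherwise redrawn from the Bernoulli law with mean $\mu\in(0,1]$.*

**Assumption 2 (Fixed Design).** *We have $\Pi_n/n\to T$ with $T$ positive definite, and $\max_jX_j^{\top}D_n^{-1}X_j\to0$.*

Write $D=\operatorname{diag}(T)$ and $C=D^{-1/2}TD^{-1/2}=\lim C_n$. These are Assumptions 1 and 3 of Voirol et al. (2026), without their additional lower bound on $\lambda_{\min}(\Pi_n)/\max_j|X_j|^2$. They imply

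$$h_n:=\max_j|Q_j|^2\le\lambda_{\min}(C_n)^{-1}\max_jX_j^{\top}D_n^{-1}X_j\to0.$$

**Lemma 2.** *Under Assumptions 1 and 2, the matrices $A_{n,k}=\sum_jZ_jZ_{j+k}Q_jQ_{j+k}^{\top}$ satisfy $A_{n,k}-\mathbb EA_{n,k}\to0$ in $L^2$ for every $k\in\mathbb Z$. In particular, $A_{n,0}\to\mu I$ and $\tilde\Pi_n/n\to\mu T$ in probability.*

*Proof.* Since $A_{n,-k}=A_{n,k}^{\top}$, take $k\ge0$. The transition rule gives $\mathbb E(Z_{j+l}-\mu\mid Z_j,Z_{j-1},\dots)=\rho^l(Z_j-\mu)$. Applying this twice, for $l\ge k$,

$$\operatorname{cov}(Z_0Z_k,Z_lZ_{l+k})=\{\mu+(1-\mu)\rho^k\}\,\rho^{l-k}\operatorname{cov}(Z_0Z_k,Z_k),$$

which is summable in $l$. By (3), each entry of $A_{n,k}$ has variance at most $c\sum_j|Q_j|^2|Q_{j+k}|^2\le c\,p\,h_n\to0$. Finally, $\mathbb EA_{n,0}=\mu I$ and $\tilde\Pi_n=\Pi_n^{1/2}A_{n,0}\Pi_n^{1/2}$. ∎

Hence $\tilde\Pi_n$ is invertible with probability tending to one. Identities involving $\hat\beta$ below are understood on this event.

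### A.4 Short-Memory Regime

**Assumption 3 (Short Memory).** *The errors are $\alpha$-mixing and, for some $\delta\in(2,\infty]$, $\varepsilon_0\in L^\delta$ and $\sum_{k\ge1}\alpha_k^{1-2/\delta}<\infty$.*

**Assumption 4 (Lagged Design).** *For each $k\in\mathbb Z$, the matrix $\sum_jQ_jQ_{j+k}^{\top}$ converges to a limit $\Psi_k$.*

These are the original Assumptions 2 and 4, with $\delta=\infty$ representing bounded errors.

**Theorem 1 (Limit Law – Short Memory).** *Let $W_n=\sum_jZ_j\varepsilon_jQ_j$. Under Assumptions 1–3,*

$$\Pi_n^{1/2}(\hat\beta-\beta)=\{I+o_p(1)\}\,\mu^{-1}W_n=O_p(1). \tag{5}$$

*If Assumption 4 also holds, put $\bar\Phi=\sum_{k\in\mathbb Z}\mathbb E[Z_0Z_k]\,r(k)\,\Psi_k$. Then $W_n\xrightarrow{d}\mathcal N(0,\bar\Phi)$, and*

$$\tilde\Pi_n^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mu^{-1}\bar\Phi),\qquad D_n^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mu^{-1}D^{1/2}T^{-1/2}\,\mathcal N(0,\bar\Phi). \tag{6}$$

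**Remark 1 (Normalization).** The original statement omits $\mu^{-1}$ from the first limit in (6). The factor is necessary: for $X_j=1$ and independent standard normal errors, that limit is $\mathcal N(0,1)$, whereas $\bar\Phi=\mu$.

In the second limit, the original has $C^{-1/2}$. This must be read as $M=D^{1/2}T^{-1/2}$, which satisfies $MM^{\top}=C^{-1}$, since the symmetric root can give the wrong law. For example, take $\mu=1$, $X_j=(1,1+(-1)^j)^{\top}$ and $\varepsilon_j=e_j+e_{j-1}$ with independent standard normal $e_j$. The sum $\sum_j(-1)^j\varepsilon_j$ telescopes, so the second limit lies on the line through $u=(1,0)^{\top}$, and the range of $\bar\Phi$ is spanned by $T^{1/2}u\propto(2,1)^{\top}$. The symmetric $C^{-1/2}$ does not map this range to that line, because $C^{1/2}u\propto(1+\sqrt2,1)^{\top}$.

*Proof of Theorem 1.* Apply (4) to $\xi=\varepsilon$ and $V=|\varepsilon_0|\operatorname{sign}\mathbb E(\varepsilon_k\mid\mathcal F_0)$. For $k\ge1$ this gives

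$$|r(k)|\le\theta_k=\operatorname{cov}(V,\varepsilon_k)\le8\alpha_k^{1-2/\delta}\|\varepsilon_0\|_{L^\delta}^2,$$

so the errors satisfy the hypotheses of Lemma 1.

Fix $\lambda\in\mathbb R^p$ and condition on $Z$, which leaves the law of the errors unchanged. Then $\lambda^{\top}W_n=\sum_jw_j\varepsilon_j$ with $w_j=Z_j\lambda^{\top}Q_j$. For every realization of $Z$,

$$\|w\|_2\le|\lambda|,\qquad\|w\|_\infty\le|\lambda|\,h_n^{1/2}\to0.$$

The conditional variance is $V_n=\sum_kr(k)\,\lambda^{\top}A_{n,k}\lambda$, and $|\lambda^{\top}A_{n,k}\lambda|\le|\lambda|^2$ by (2). Hence $V_n\le c$, and $W_n=O_p(1)$. Since $\Pi_n^{1/2}(\hat\beta-\beta)=A_{n,0}^{-1}W_n$, Lemma 2 gives (5).

Under Assumption 4, Lemma 2 gives $A_{n,k}\to\mathbb E[Z_0Z_k]\Psi_k$ in $L^1$. Dominated convergence over $k$ yields $V_n\to\lambda^{\top}\bar\Phi\lambda$ in $L^1$. By Lemma 1, for every realization of $Z$,

$$\mathbb E\big(e^{\mathrm i\lambda^{\top}W_n}\mid Z\big)-e^{-V_n/2}\to0.$$

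Taking expectations gives $\mathbb E\,e^{\mathrm i\lambda^{\top}W_n}\to e^{-\lambda^{\top}\bar\Phi\lambda/2}$, so $W_n\xrightarrow{d}\mathcal N(0,\bar\Phi)$. Finally, (6) follows from (5), because $\tilde\Pi_n^{1/2}\Pi_n^{-1/2}\to\mu^{1/2}I$ in probability and $D_n^{1/2}\Pi_n^{-1/2}\to D^{1/2}T^{-1/2}$. ∎

### A.5 Long-Memory Regime

**Assumption 5 (Long Memory).** *We have $\varepsilon_j=\sum_{k\ge0}a_ke_{j-k}$, where the $e_j$ are i.i.d. and centered with variance $\sigma_e^2\in(0,\infty)$, and $a_k\sim c_ak^{d-1}$ with $c_a\neq0$ and $0<d<1/2$.*

Set $a_k=0$ for $k<0$. Let $B^d$ be standard fractional Brownian motion with Hurst index $d+1/2$. For $G\in L^2((0,1];\mathbb R^p)$, the integral $\int_0^1G\,dB^d$ is the centered normal vector with covariance

$$d(2d+1)\int_0^1\!\!\int_0^1G(u)G(v)^{\top}|u-v|^{2d-1}\,du\,dv.$$

No other property of $B^d$ is needed. Define

$$c_r=\sigma_e^2c_a^2\int_0^\infty y^{d-1}(1+y)^{d-1}\,dy,\qquad\kappa=\Big\{\frac{c_r}{d(2d+1)}\Big\}^{1/2}.$$

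**Theorem 2 (Limit Law – Long Memory).** *Let Assumptions 1, 2 and 5 hold. Suppose that the functions $u\mapsto X_{\lceil nu\rceil}$ converge to $g$, either pointwise on $(0,1]$ or weakly in $L^2$. Then, with $G=D^{-1/2}g$,*

$$n^{-d}D_n^{1/2}(\hat\beta-\beta)\xrightarrow{d}\kappa\,C^{-1}\int_0^1G(u)\,dB^d(u).$$

**Remark 2 (Normalization and Scope).** The original statement implicitly takes $\kappa=1$. The factor is necessary, since doubling the errors preserves the hypotheses and doubles $\hat\beta-\beta$.

The original also divides the component $g_l$ by $\|g_l\|_{L^2}$, where we divide by $T_{ll}^{1/2}$. The two agree under convergence in $L^2$ norm, which the original proof uses and which holds for bounded, pointwise convergent designs. Otherwise $T_{ll}^{1/2}$ is required. For instance, $X_j=1+n^{1/8}\mathbf 1\{j\le n^{3/4}\}$ satisfies the original assumptions with $g=1$ and $T=2$.

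Weak convergence also admits annual and semiannual regressors, which have no pointwise limit and converge weakly to zero.

*Proof of Theorem 2.* By Assumption 2, the functions $X_{\lceil n\cdot\rceil}$ are bounded in $L^2$. Pointwise convergence therefore implies weak convergence, and we assume the latter.

**Reduction to a variance.** We have

$$n^{-d}D_n^{1/2}(\hat\beta-\beta)=\big(D_n^{-1/2}\tilde\Pi_nD_n^{-1/2}\big)^{-1}\,n^{-d}\sum_{j=1}^nZ_j\varepsilon_jD_n^{-1/2}X_j,$$

and the inverse matrix tends to $(\mu C)^{-1}$ in probability by Lemma 2. Fix $\lambda\in\mathbb R^p$ and put $w_j=n^{-d}\lambda^{\top}D_n^{-1/2}X_j$ for $1\le j\le n$, with $w_j=0$ otherwise. Then $\|w\|_2^2=n^{-2d}\lambda^{\top}C_n\lambda\to0$. The centered sequence $(Z_j-\mu)\varepsilon_j$ has the summable covariances $\mu(1-\mu)\rho^{|k|}r(k)$, so (3) gives

$$\sum_jw_jZ_j\varepsilon_j=\mu\sum_jw_j\varepsilon_j+o_p(1).$$

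Next, $\sum_jw_j\varepsilon_j=\sum_lb_le_l$ with $b_l=\sum_jw_ja_{j-l}$. These weights satisfy

$$\|b\|_\infty\le\|w\|_2\|a\|_2\to0,\qquad\sigma_e^2\|b\|_2^2=V_n:=\operatorname{var}\Big(\sum_jw_j\varepsilon_j\Big).$$

The innovations satisfy the hypotheses of Lemma 1, with $\alpha_k=\theta_k=0$ for $k\ge1$. By that lemma and Slutsky's theorem, it remains to prove that

$$V_n\to c_r\int_0^1\!\!\int_0^1f(u)f(v)|u-v|^{2d-1}\,du\,dv,\qquad f=\lambda^{\top}G. \tag{7}$$

**Limit of the variance.** As $k\to\infty$,

$$k^{1-2d}r(k)=\sigma_e^2k^{1-2d}a_0a_k+\sigma_e^2\int_0^\infty k^{2-2d}a_{\lceil ky\rceil}a_{\lceil ky\rceil+k}\,dy\to c_r,$$

because the first term is $O(k^{-d})$ and the integrand is dominated by $c\,y^{d-1}(1+y)^{d-1}$. Put

$$f_n(u)=\lambda^{\top}(D_n/n)^{-1/2}X_{\lceil nu\rceil},\qquad K_n(u,v)=n^{1-2d}\,r(\lceil nu\rceil-\lceil nv\rceil).$$

Then $V_n=\iint f_n(u)f_n(v)K_n(u,v)\,du\,dv$, and $f_n$ is bounded in $L^2$ with weak limit $f$. Since $|r(k)|\le c(1+|k|)^{2d-1}$, we also have $|K_n(u,v)|\le c|u-v|^{2d-1}$.

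Fix $\eta>0$. By $2|f_n(u)f_n(v)|\le f_n(u)^2+f_n(v)^2$, the strip $|u-v|<\eta$ contributes at most $c\eta^{2d}$ in absolute value to $V_n$. The same bound holds for the right side of (7). Outside the strip, $K_n\to c_r|u-v|^{2d-1}$ uniformly. Moreover, $f_n(u)f_n(v)\to f(u)f(v)$ weakly in $L^2((0,1]^2)$, since this sequence is bounded and converges against product functions. Hence the integrals outside the strip converge. Letting $\eta\to0$ proves (7). ∎

### A.6 Consistency of $\hat\nu$ and $\hat\gamma$

For completeness, we also recover the consistency results of Voirol et al. (2026, Theorems 4 and 5) in both regimes. Fix $J$. For $\ell\le J$, let $h_{\ell,m}=\pm2^{-\ell}$, $0\le m<2^\ell$, be the Haar filter, and define the seminorm $N_\ell$ on $\mathbb R^n$ by

$$N_\ell(y)^2=\frac1{n-2^\ell+1}\sum_{j=2^\ell}^n\Big(\sum_mh_{\ell,m}y_{j-m}\Big)^2.$$

Put $\tilde\varepsilon_j=Z_j\varepsilon_j$ and $\hat\varepsilon_j=Z_j(Y_j-X_j^{\top}\hat\beta)$. The theoretical and empirical wavelet variances are $\nu_\ell=\mathbb EN_\ell(\tilde\varepsilon)^2$ and $\hat\nu_\ell=N_\ell(\hat\varepsilon)^2$. Given a model $\nu=\nu(\gamma,\vartheta)$ with noise parameter $\gamma\in\Gamma$ and missingness parameter $\vartheta$, let $\hat\gamma$ minimize $\|\hat\nu-\nu(\cdot,\hat\vartheta)\|_{\hat\Omega}$ over $\Gamma$, where $\|y\|_{\hat\Omega}^2=y^{\top}\hat\Omega y$.

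**Corollary 1 (Consistency).** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 5. Then $\hat\nu\xrightarrow{p}\nu$. Suppose further that $\Gamma$ is compact, $\nu(\cdot,\cdot)$ is continuous, $\nu(\cdot,\vartheta)$ is injective, $\hat\vartheta\xrightarrow{p}\vartheta$, and $\hat\Omega\xrightarrow{p}\Omega$ with $\Omega$ positive definite. Then $\hat\gamma\xrightarrow{p}\gamma$.*

*Proof.* The chain $Z$ is mixing and independent of the ergodic sequence $\varepsilon$, so the pair is ergodic. The ergodic theorem gives $N_\ell(\tilde\varepsilon)^2\to\nu_\ell$ almost surely. Since $r(k)\to0$, (2) gives $\mathbb E|W_n|^2\le p\sum_{|k|<n}|r(k)|=o(n)$. Therefore

$$|N_\ell(\hat\varepsilon)-N_\ell(\tilde\varepsilon)|^2\le\frac{|\hat\varepsilon-\tilde\varepsilon|^2}{n-2^\ell+1}=\frac{W_n^{\top}A_{n,0}^{-1}W_n}{n-2^\ell+1}\xrightarrow{p}0,$$

which proves the first claim. For the second, minimality gives

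$$\|\hat\nu-\nu(\hat\gamma,\hat\vartheta)\|_{\hat\Omega}\le\|\hat\nu-\nu(\gamma,\hat\vartheta)\|_{\hat\Omega}\xrightarrow{p}0.$$

By continuity and compactness, $\sup_\Gamma|\nu(\cdot,\hat\vartheta)-\nu(\cdot,\vartheta)|\xrightarrow{p}0$. Hence $\nu(\hat\gamma,\vartheta)\xrightarrow{p}\nu(\gamma,\vartheta)$. A continuous injection on a compact set has a continuous inverse, so $\hat\gamma\xrightarrow{p}\gamma$. ∎
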